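\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\T}{^{\intercal}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Two Positive Recourse Costs Are Necessary and Sufficient for Strong Convexity of Two-Stage CVaR Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

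\begin{document}
\maketitle

\begin{abstract}
This paper determines which two-stage models with complete linear recourse are strongly convex under the conditional value-at-risk (CVaR). Claus and Sp\"urkel proved partial strong convexity of the expected excess, and from it strong convexity of the CVaR, when all recourse costs are positive and the threshold is small. We show that, once redundant columns are deleted, two positive costs suffice and one does not. For every recourse structure we find the exact critical threshold, an explicit modulus below it, and a formula for the best modulus. For densities that are locally bounded away from zero we obtain a complete classification. With two positive costs, every real-valued law-invariant convex risk measure on $L^p$, $p<\infty$, yields strong convexity on all bounded convex sets. With one positive cost, the objective is either strongly convex near a given point or affine on a half-line starting there, and for the CVaR we identify both regions. An application to quantitative stability is included.
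\end{abstract}

\section{Introduction}

R\"omisch and Schultz \cite{RS93} and Schultz \cite{S94} studied the curvature of two-stage programs with random right-hand side. In terms of $x=T\xi$, where $\xi$ is the first-stage decision and $T$ the technology matrix, such a program reads
\begin{equation}\label{problem}
\min_{x\in\R^s}\ \hat h(x)+\cR[Z_x],\qquad Z_x=\varphi(z-x),\qquad
\varphi(t)=\min\{q\T y \mid Wy=t,\ y\ge 0\}.
\end{equation}
The convex function $\hat h$ collects the first-stage costs and constraints, $z$ is a random vector with law $\mu$, and $\cR$ is the expectation or another risk measure. We write $B_\rho(x)$ for open Euclidean balls, $B_\rho=B_\rho(0)$ and $a_+=\max\{a,0\}$. The usual assumptions are the following.
\begin{itemize}
\item[A1] The columns $w_k$ of $W$ generate $\R^s$ as a convex cone.
\item[A2] The system $W\T v<q$ is solvable.
\item[A3] $\E\|z\|<\infty$.
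\item[A4] $\mu$ has a Lebesgue density $\theta$, and $\theta\ge r$ a.e.\ on $V+B_\rho$, where $V\ne\emptyset$ is open and convex and $r,\rho>0$.
\end{itemize}
A function $f$ is \emph{$\kappa$-strongly convex} on a convex set if $f(x)-\frac\kappa2\|x\|^2$ is convex there, and \emph{strongly convex} if this holds for some modulus $\kappa>0$. By \cite[Theorem 2.2]{S94}, A1--A4 make $Q_\E(x)=\E Z_x$ strongly convex on $V$.

Claus, Schultz and Sp\"urkel \cite{CSS18} treated the upper semideviation and, for fixed $\eta$, the expected excess
\[
Q_{EE}(x,\eta)=\E(Z_x-\eta)_+ .
\]
To reach the conditional value-at-risk, Claus and Sp\"urkel \cite{CS18} let $\eta$ vary as well. They call $Q_{EE}$ \emph{partially $\kappa$-strongly convex} on a convex set if $Q_{EE}(x,\eta)-\frac\kappa2\|x\|^2$ is jointly convex there.

To state their main result, recall that under A1 and A2 the set $D=\{v\mid W\T v\le q\}$ is a polytope with nonempty interior. If $d_i$, $i\in I$, are its vertices, then $\varphi(t)=\max_i d_i\T t$. The linearity regions
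\begin{equation}\label{cones}
K_i=\{t\mid \varphi(t)=d_i\T t\}=\operatorname{cone}\{w_k\mid w_k\T d_i=q_k\}
\end{equation}
are $s$-dimensional, have disjoint interiors and cover $\R^s$. The Lipschitz constant of $\varphi$ is $L=\max_i\|d_i\|$.

\begin{theorem}[{\cite[Section 2]{CS18}}]\label{thm:old}
Let $\eta_0>0$. Assume A1--A4 together with:
\begin{itemize}
\item[A5] For each $i\in I$, some extreme ray of $K_i$ meets $\{t\mid d_i\T t=\eta_0\}$ inside $B_\rho$.
\item[A6] All components of $q$ are positive.
\end{itemize}
Then $Q_{EE}$ is partially strongly convex on $V\times(-\infty,\eta_0]$.
\end{theorem}

Condition A6 excludes every second stage with an inequality constraint, because a slack variable costs nothing. Examples 3 and 4 of \cite{CS18} show that it cannot simply be dropped. Without A6, that paper obtains a restricted form of partial strong convexity, which reaches the CVaR under an additional Lipschitz bound on the value-at-risk. The later work \cite{CS21} gives moduli of strong convexity in terms of a quadratically constrained quadratic program and of the thickness of $D$. We know of no earlier condition on $(W,q)$ that is both necessary and sufficient for strong convexity of the CVaR.

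We replace A5 and A6 by sharp conditions (Theorems \ref{thm:main} and \ref{thm:cvar}) and compute the best modulus (Proposition \ref{prop:exact}). For positive densities we then settle the question for all law-invariant convex risk measures that are finite on some $L^p$, $p<\infty$ (Theorem \ref{thm:all}).

\subsection{On the admissible range of $\eta$}

Deleting a redundant inequality from $W\T v\le q$ changes neither $D$ nor $\varphi$, and all redundancy can be removed by solving one linear program per column. \emph{We assume throughout that this has been done}, so that the columns of $W$ correspond bijectively to the facets of $D$. Our substitute for A6 is:
\begin{itemize}
\item[A6$'$] At least two components of $q$ are positive.
\end{itemize}
Call $J\subset I$ \emph{spanning} if the affine hull of $\{d_i\mid i\in J\}$ is $\R^s$, and put
\begin{equation}\label{ell}
\ell_i=\max\{d_i\T t\mid t\in K_i,\ \|t\|\le1\}\ge 0,\qquad
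\ell^*=\max_{J\text{ spanning}}\ \min_{i\in J}\ \ell_i .
\end{equation}
The critical threshold will turn out to be $\rho\ell^*$.

\begin{lemma}\label{lem:geometry}
Assume A1 and A2. Let $\gamma$ be the second largest of the numbers $q_k/\|w_k\|$, counted with multiplicity.
\begin{itemize}
\item[(i)] $\ell_i>0$ if and only if $d_i$ lies on a facet with $q_k>0$. There is at least one such facet.
\item[(ii)] $\ell^*\ge\gamma$. Moreover, $\ell^*>0$ if and only if A6$\,'$ holds.
\item[(iii)] A5 and A6 imply $\eta_0<\rho\gamma\le\rho\ell^*$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The generators of $K_i$ in \eqref{cones} satisfy $d_i\T w_k=q_k$, which gives the equivalence. If all $\ell_i$ vanished, then $\varphi\le0$ and $D=\{0\}$, contradicting A2.

(ii) If $d_i$ lies on facet $k$, then $\ell_i\ge q_k/\|w_k\|$. The vertices of two distinct facets form a spanning set, so $\ell^*\ge\gamma$, and $\gamma>0$ under A6$'$. If only one cost is positive, then by (i) all $d_i$ with $\ell_i>0$ lie in one hyperplane, so $\ell^*=0$.

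(iii) Fix a facet maximising $q_k/\|w_k\|$ and a vertex $d_i$ outside it. The ray of $K_i$ provided by A5 is generated by a column $w_k$ belonging to another facet. It meets the level $\eta_0$ at $\eta_0w_k/q_k$. Hence $\eta_0<\rho q_k/\|w_k\|\le\rho\gamma$.
\end{proof}

\begin{example}\label{ex:simple}
Consider simple recourse, $\varphi(t)=\sum_{k=1}^s\big((t_k)_++\varepsilon(-t_k)_+\big)$ with $0\le\varepsilon\le1$. Then $D=[-\varepsilon,1]^s$. Each $K_i$ is an orthant containing $d_i$, so $\ell_i=\|d_i\|$. The vertex $(1,\dots,1)$ and its neighbours form an optimal set in \eqref{ell}, whence
\[
\ell^*=\sqrt{s-1+\varepsilon^2}.
\]
For $\varepsilon>0$, condition A5 requires $\eta_0<\rho\varepsilon$. Thus even under A6 the range $\eta_0<\rho\ell^*$ can be larger by an arbitrary factor. For $\varepsilon=0$ (free disposal) A6 fails, while A6$'$ holds for all $s\ge2$. The remaining case $s=1$, $\varepsilon=0$ is the counterexample of \cite{CS18}.
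\end{example}

\subsection{Representations of CVaR}

For $\alpha\in(0,1)$ let $\VaR_\alpha[Z]=\inf\{t\mid \PP(Z>t)\le\alpha\}$. This quantity is nonincreasing and right-continuous in $\alpha$, and it commutes with continuous nondecreasing transformations of $Z$. The map $x\mapsto\VaR_\alpha[Z_x]$ is $L$-Lipschitz. We write
\begin{equation}\label{cvar}
Q_\alpha(x)=\CVaR_\alpha[Z_x]=\frac1\alpha\int_0^\alpha\VaR_\tau[Z_x]\dd\tau
=\min_{\eta\in\R}\Big\{\eta+\frac1\alpha Q_{EE}(x,\eta)\Big\}.
\end{equation}
The minimum is attained at $\eta=\VaR_\alpha[Z_x]$, see \cite{RU02}. Each $Q_\alpha$ is convex, and $Q_\alpha\to Q_1:=Q_\E$ pointwise as $\alpha\to1$.

The following observation is from \cite{CS18}.

\begin{lemma}\label{lem:transfer}
Let $Q_{EE}$ be partially $\kappa$-strongly convex on $V\times(-\infty,\eta_0]$, and let $a\in(0,1)$ satisfy $\VaR_a[Z_x]\le\eta_0$ for all $x\in V$. Then $Q_\alpha$ is $\frac\kappa\alpha$-strongly convex on $V$ for every $\alpha\in[a,1]$.
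\end{lemma}

\begin{proof}
For $a\le\alpha<1$ and $x\in V$, the minimum in \eqref{cvar} may be restricted to $\eta\le\eta_0$. So $Q_\alpha(x)-\frac{\kappa}{2\alpha}\|x\|^2$ is a partial minimum of a jointly convex function. The case $\alpha=1$ follows by taking limits.
\end{proof}

\section{Joint curvature of $Q_{EE}$}

The proofs in \cite{CSS18,CS18} estimate volumes of cylinders over the facets of truncated cones. We instead bound the second derivative of $Q_{EE}$ from below by the variance of the first derivative of its integrand. On $\{Z_x>\eta\}$, a change of $\eta$ adds a constant to that derivative, which does not affect the variance.

Bounds of this type go back to Brascamp and Lieb \cite{BL76}, and Delalande and M\'erigot \cite{DM23} used them to prove strong convexity of the Kantorovich functional in optimal transport. We adapt this idea, with a quadratic weight in place of the usual exponential one in order to obtain a sharp constant. We need only Pr\'ekopa's theorem \cite{P73}: if $g$ is log-concave on $\R\times\R^s$, then $\tau\mapsto\int g(\tau,t)\dd t$ is log-concave.

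Throughout, $C\subset\R^s$ is nonempty, bounded, open and convex, and $\osc_C f=\sup_Cf-\inf_Cf$.

\begin{lemma}\label{lem:prekopa}
Let $f:\R\times\R^s\to\R$ be convex, write $f_h=f(h,\cdot)$, and assume $\osc_Cf_0>0$. Let $A\subset C$ be measurable and suppose that $\dot f(t)=\partial_hf(0,t)$ exists for a.e.\ $t\in A$. Then
\[
\liminf_{h\downarrow0}\frac1{h^2}\int_C(f_h+f_{-h}-2f_0)\dd t\ \ge\ \frac{1}{\osc_Cf_0}\,\min_{c\in\R}\int_A(\dot f-c)^2\dd t .
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be a Lipschitz constant of $f$ on $[-1,1]\times C$. Fix $M>\sup_Cf_0$ and let $h\in(0,1)$ satisfy $2\Lambda h<M-\sup_Cf_0$. For $|c|\le\Lambda$ the function
\[
g_\tau(t)=M+c\tau-f_\tau(t)
\]
is positive and jointly concave on $[-h,h]\times C$. We have $g_h\ge g_{-h}$ on $C$ for $c=\Lambda$, and $g_h\le g_{-h}$ for $c=-\Lambda$. By continuity we can therefore choose $c=c_h\in[-\Lambda,\Lambda]$ such that $\int_Cg_h^2=\int_Cg_{-h}^2$.

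The function $g_\tau(t)^2$, extended by zero outside $[-h,h]\times C$, is log-concave. With $\bar g=\frac12(g_h+g_{-h})$, Pr\'ekopa's theorem and the choice of $c_h$ give
\[
\int_Cg_0^2\ \ge\ \Big(\int_Cg_h^2\int_Cg_{-h}^2\Big)^{1/2}
=\frac12\int_C(g_h^2+g_{-h}^2)
=\int_C\bar g^{\,2}+\frac14\int_C(g_h-g_{-h})^2 .
\]
On the other hand,
\[
g_0^2-\bar g^{\,2}\le2g_0(g_0-\bar g)=(M-f_0)(f_h+f_{-h}-2f_0),
\]
and the last factor is nonnegative. Hence
\[
\big(M-\inf_Cf_0\big)\,\frac1{h^2}\int_C(f_h+f_{-h}-2f_0)\ \ge\ \int_C\Big(\frac{f_h-f_{-h}}{2h}-c_h\Big)^2
\ \ge\ \min_{c\in\R}\int_A\Big(\frac{f_h-f_{-h}}{2h}-c\Big)^2 .
\]
The difference quotients are bounded by $\Lambda$, so they converge to $\dot f$ in $L^2(A)$. Their distances from the constants converge as well. Let $h\downarrow0$ and then $M\downarrow\sup_Cf_0$.
\end{proof}

The next estimate does not require linear recourse. For a convex function $\varphi:\R^s\to\R$ define
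\[
S_C(\eta)=\min_{\|u\|=1,\ c\in\R}\ \int_{C\cap\{\varphi>\eta\}}\big(\nabla\varphi(t)\T u-c\big)^2\dd t,\qquad
\omega_C(\eta)=\sup_C\varphi-\max\{\eta,\inf_C\varphi\}.
\]
The function $S_C$ is nonincreasing, and $S_C(\eta)>0$ implies $0<\omega_C(\eta)\le\osc_C\varphi$.

\begin{theorem}[An explicit modulus]\label{thm:modulus}
Let $\varphi:\R^s\to\R$ be any convex function, let $V$ be open and convex, and let $Z_x$ be integrable for $x\in V$. Suppose that $\mu$ has a density with $\theta\ge r>0$ a.e.\ on $V+C$, and that $S_C(\eta_0)>0$. Then $Q_{EE}$ is partially $\kappa$-strongly convex on $V\times(-\infty,\eta_0]$ with
\begin{equation}\label{kappaC}
\kappa=r\inf_{\eta\le\eta_0}\frac{S_C(\eta)}{\omega_C(\eta)}\ \ge\ \frac{r\,S_C(\eta_0)}{\osc_C\varphi}>0 .
\end{equation}
\end{theorem}

\begin{proof}
Fix $x\in V$, $\eta\le\eta_0$ and a direction $(u,b)\in\R^s\times\R$. The function
\[
f(h,t)=\big(\varphi(t-hu)-\eta-hb\big)_+
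\]
is convex, and $F(h):=Q_{EE}(x+hu,\eta+hb)=\int f(h,t)\,\theta(x+t)\dd t$. Second differences of $f$ in $h$ are nonnegative, so for small $h$
\[
F(h)+F(-h)-2F(0)\ \ge\ r\int_C(f_h+f_{-h}-2f_0)\dd t .
\]
We have $\osc_Cf_0=\omega_C(\eta)$, and $\dot f=-\nabla\varphi\T u-b$ a.e.\ on $A=C\cap\{\varphi>\eta\}$. In Lemma \ref{lem:prekopa} the term $b$ is absorbed by the constant $c$. Thus
\begin{equation}\label{schwarz}
\liminf_{h\downarrow0}\frac{F(h)+F(-h)-2F(0)}{h^2}\ \ge\ r\,\frac{S_C(\eta)}{\omega_C(\eta)}\|u\|^2\ \ge\ \kappa\|u\|^2 .
\end{equation}

Now take a segment in $V\times(-\infty,\eta_0]$, parametrised affinely by $\tau\in[0,1]$, and let $G(\tau)$ be the restriction of $Q_{EE}(x,\eta)-\frac\kappa2\|x\|^2$ to it. The function $G$ is continuous, because $Q_{EE}$ is finite and convex on $V\times\R$. Let $\varepsilon>0$. By \eqref{schwarz}, $G(\tau)+\varepsilon\tau^2$ has positive second differences at each interior point for all small steps. Its difference from its chord therefore has no interior maximum, so it lies below the chord. Letting $\varepsilon\downarrow0$ proves the claim.
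\end{proof}

We return to linear recourse and take $C=B_\rho$. Put
\[
m_i(\eta)=\vol\{t\in K_i\cap B_\rho\mid d_i\T t>\eta\},\qquad
\Sigma(\eta)=\sum_{i\in I}m_i(\eta)\,(d_i-\bar d)(d_i-\bar d)\T ,
\]
where $\bar d$ is the mean of the $d_i$ with weights $m_i(\eta)$, and $\Sigma(\eta)=0$ if all weights vanish. Then $S_{B_\rho}(\eta)$ is the least eigenvalue $\lambda_{\min}(\Sigma(\eta))$.

\begin{theorem}[The critical threshold for $Q_{EE}$]\label{thm:main}
Assume A1 and A2, and let $\rho>0$.
\begin{itemize}
\item[(a)] If $\eta_0<\rho\ell^*$, then for all $\mu,V,r$ satisfying A3 and A4, $Q_{EE}$ is partially strongly convex on $V\times(-\infty,\eta_0]$ with modulus
\begin{equation}\label{kappa}
\kappa=\frac{r\,\lambda_{\min}(\Sigma(\eta_0))}{2L\rho}>0 .
\end{equation}
\item[(b)] If $\eta_0>\rho\ell^*$, there are $\mu,V,r$ satisfying A3 and A4 such that $Q_{EE}$ is constant on a segment in $V\times(-\infty,\eta_0]$ along which $x$ varies.
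\end{itemize}
In particular, A3 and A4 guarantee partial strong convexity up to a positive threshold if and only if A6$\,'$ holds.
\end{theorem}

\begin{proof}
(a) Each $K_i$ is the closure of its interior, so $m_i(\eta_0)>0$ if and only if $\eta_0<\rho\ell_i$. By \eqref{ell}, the indices with $m_i(\eta_0)>0$ form a spanning set. Hence $\Sigma(\eta_0)$ is positive definite. Apply Theorem \ref{thm:modulus} with $C=B_\rho$, noting that $\osc_C\varphi\le2L\rho$.

(b) Let $i_0$ maximise $\ell_i$. Then $\ell_{i_0}>0$ by Lemma \ref{lem:geometry}(i). The set
\[
J=\{i\mid\ell_i>\ell^*\}\cup\{i_0\}
\]
either equals $\{i\mid \ell_i>\ell^*\}$ or is a singleton. In neither case is it spanning. So there are $u\ne0$ and $c\in\R$ with $d_i\T u=c$ for all $i\in J$. The function $\psi(t)=\max_{i\in J}d_i\T t$ satisfies
\begin{equation}\label{shift}
\psi\le\varphi,\qquad \psi(t-hu)=\psi(t)-hc\quad(h\in\R).
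\end{equation}

Choose $\rho\ell^*<\eta_2<\eta_1<\eta_0$ and $t_0\in\inter K_{i_0}$ with $\varphi(t_0)=\eta_1$. Take $\varepsilon>0$ so small that
\[
(\rho+2\varepsilon)\ell^*\le\eta_2,\qquad B_{2\varepsilon}(t_0)\subset K_{i_0},\qquad
\eta_2<\eta_1-2L\varepsilon,\qquad \eta_1+2L\varepsilon\le\eta_0 .
\]
Let $\mathbb U$ denote uniform distributions. For any $\beta\in(0,1)$ the data
\begin{equation}\label{counter}
V=B_\varepsilon,\qquad \mu=\beta\,\mathbb U_{B_{\rho+\varepsilon}}+(1-\beta)\,\mathbb U_{B_\varepsilon(t_0)}
\end{equation}
satisfy A3 and A4 with $r=\beta/\vol B_{\rho+\varepsilon}$. We claim that for every $x\in V$, almost surely,
\begin{equation}\label{agree}
\max\{\varphi(z-x),\eta_2\}=\max\{\psi(z-x),\eta_2\}.
\end{equation}
Since $\psi\le\varphi$, this is clear when $\varphi(z-x)\le\eta_2$. If $z\in B_\varepsilon(t_0)$, then $z-x\in K_{i_0}$, where $\varphi=\psi$. In the remaining case $\|z-x\|<\rho+2\varepsilon$ and $\varphi(z-x)>\eta_2$. Any $i$ with $z-x\in K_i$ then satisfies $(\rho+2\varepsilon)\ell_i>\eta_2$. So $i\in J$, and again $\varphi(z-x)=\psi(z-x)$.

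By \eqref{shift} and \eqref{agree}, $Q_{EE}(hu,\eta_1-hc)=\E(\psi(z)-\eta_1)_+$ for all small $|h|$, which proves (b). The final assertion follows from Lemma \ref{lem:geometry}(ii).
\end{proof}

By Lemma \ref{lem:geometry}(iii), part (a) contains Theorem \ref{thm:old}. The next example shows that the modulus \eqref{kappaC} cannot be multiplied by any constant greater than one, in any dimension.

\begin{example}\label{ex:sharp}
Let $\varphi(t)=\sum_k|t_k|$, $C=(-1,1)\times(-\delta,\delta)^{s-1}$, $V=(-\varepsilon,\varepsilon)^s$, $\mu=\mathbb U_{V+C}$ and $0\le\eta_0<1$. For $s=1$ the modulus \eqref{kappaC} is the best one. For $s\geq2$ its ratio to the best modulus tends to $1$ as $\delta\to0$ and $\varepsilon/\delta\to0$. The calculation is in the appendix.
\end{example}

If one is willing to evaluate surface integrals, the best modulus can be written down for every density. Let $\cH^k$ denote Hausdorff measure, take $\theta$ Borel, and set
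\begin{align*}
H(x,\eta;u,b)={}&\sum_{i<j}\frac{\big((d_i-d_j)\T u\big)^2}{\|d_i-d_j\|}
\int_{K_i\cap K_j\cap\{\varphi>\eta\}}\theta(x+t)\dd\cH^{s-1}(t)\\
&+\sum_{i:\,d_i\ne0}\frac{(d_i\T u+b)^2}{\|d_i\|}
\int_{K_i\cap\{\varphi=\eta\}}\theta(x+t)\dd\cH^{s-1}(t).
\end{align*}
This is the weighted graph Laplacian known as the Hessian of semi-discrete optimal transport \cite{KMT19}, written in the variables $(x,\eta)$.

\begin{proposition}[The best modulus]\label{prop:exact}
Assume A1--A3, let $\mu$ have a density $\theta$, and let $V\neq\emptyset$ be open and convex. Then $Q_{EE}$ is partially $\kappa$-strongly convex on $V\times(-\infty,\eta_0]$ if and only if
\begin{equation}\label{best}
\kappa\ \le\ \essinf_{x\in V,\ \eta<\eta_0}\ \inf_{\|u\|=1,\ b\in\R}H(x,\eta;u,b).
\end{equation}
Given $V,\rho,r$ with $r\vol(V+B_\rho)\le1$, the largest modulus valid for all $\mu$ satisfying A3 and A4 is the right-hand side of \eqref{best} with $\theta$ replaced by $r\mathbf 1_{V+B_\rho}$.
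\end{proposition}

The proof is in the appendix. For given data, \eqref{best} also decides the endpoint case $\eta_0=\rho\ell^*$, which Theorem \ref{thm:main} does not address.

\section{Models based on CVaR}

The same threshold is critical for the conditional value-at-risk, at every confidence level.

\begin{theorem}[The critical threshold for CVaR]\label{thm:cvar}
Assume A1 and A2, and let $\rho>0$ and $\alpha\in(0,1)$. Consider the condition
\begin{equation}\label{varcond}
\sup_{x\in V}\VaR_\alpha[Z_x]\le\eta_0 .
\end{equation}
\begin{itemize}
\item[(a)] If $\eta_0<\rho\ell^*$, then A3, A4 and \eqref{varcond} imply that $Q_\alpha$ is $\frac\kappa\alpha$-strongly convex on $V$, with $\kappa$ from \eqref{kappa}.
\item[(b)] If $\eta_0>\rho\ell^*$, there are $\mu,V,r$ satisfying A3, A4 and \eqref{varcond} such that $Q_\alpha$ is affine on a nondegenerate segment in $V$.
\end{itemize}
\end{theorem}

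\begin{proof}
Part (a) combines Theorem \ref{thm:main}(a) with Lemma \ref{lem:transfer}.

For (b), use \eqref{counter} with $\beta<\min\{\alpha,1-\alpha\}$. For $x\in V$ we have $|Z_x-\eta_1|\le2L\varepsilon$ with probability at least $1-\beta$. Therefore
\[
\eta_2<\eta_1-2L\varepsilon\le\VaR_\alpha[Z_x]\le\eta_1+2L\varepsilon\le\eta_0 ,
\]
and \eqref{varcond} holds. By \eqref{agree}, $\VaR_\tau[Z_x]=\VaR_\tau[\psi(z-x)]$ for all $\tau\le\alpha$. Now \eqref{cvar} and \eqref{shift} give $Q_\alpha(hu)=Q_\alpha(0)-hc$ whenever $hu\in V$.
\end{proof}

The freedom to choose $C$ in Theorem \ref{thm:modulus} also gives a pointwise criterion. Suppose that $\theta$ is bounded away from zero on compact subsets of an open convex set $G$. Suppose further that, for all $i$ in a spanning set, there is $t_i\in(G-x)\cap\inter K_i$ with $\varphi(t_i)>\VaR_\alpha[Z_x]$. Then $Q_\alpha$ is strongly convex near $x$. To see this, take for $C$ a small convex neighbourhood of the convex hull of the $t_i$, for $\eta_0$ a number slightly above $\VaR_\alpha[Z_x]$, and for $V$ a small ball around $x$.

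\subsection{Law-invariant convex risk measures}

We now remove \eqref{varcond} for distributions that satisfy
\begin{itemize}
\item[A4$'$] $\mu$ has a density that is essentially bounded away from zero on every bounded set.
\end{itemize}
This covers all continuous positive densities, in particular nondegenerate normal distributions.

Let the underlying probability space be nonatomic and let $1\le p<\infty$. By a \emph{risk measure} we mean a map $\cR:L^p\to\R$ that is convex, nondecreasing and law invariant, and satisfies $\cR[Z+c]=\cR[Z]+c$ for $c\in\R$. Positive homogeneity and comonotonicity are not required. We assume $\E\|z\|^p<\infty$ and write $Q_\cR(x)=\cR[Z_x]$. This is an $L$-Lipschitz convex function.

The following lemma is a local form of Kusuoka's representation \cite{K01}. It rests on three standard facts.
\begin{itemize}
\item A real-valued monotone convex functional on $L^p$ is continuous and subdifferentiable \cite[Proposition 3.1]{RuS06}.
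\item On a nonatomic space, every random variable $\zeta$ equals $\VaR_{Y}[\zeta]$ a.s.\ for some $Y$ uniformly distributed on $(0,1)$ \cite[Appendix A.3]{FS11}.
\item The Hardy--Littlewood inequality $\E[\zeta Z]\le\int_0^1\VaR_\tau[\zeta]\VaR_\tau[Z]\dd\tau$ holds for $Z\in L^p$ and $\zeta$ in the dual space $L^{p'}$ \cite[Appendix A.3]{FS11}.
\end{itemize}

\begin{lemma}\label{lem:minorant}
Assume A1 and A2, and let $U\subset\R^s$ be bounded. There are $M>0$ and nonincreasing probability densities $\sigma_y$ on $(0,1)$, $y\in U$, such that
\begin{align}
\int_{a}^{a'}\sigma_y(\tau)\dd\tau&\le M(a'-a)^{1/p} &&(0\le a\le a'\le1),\label{holder}\\
Q_\cR(x)-Q_\cR(y)&\ge\int_0^1\sigma_y(\tau)\big(\VaR_\tau[Z_x]-\VaR_\tau[Z_y]\big)\dd\tau &&(x\in\R^s).\label{minorant}
\end{align}
Moreover, let $V\subset U$ be convex, $a\in(0,1)$ and $\kappa,\delta>0$. Suppose that $Q_\alpha$ is $\kappa$-strongly convex on $V$ for all $\alpha\in[a,1]$, and that $\int_a^1\sigma_y\ge\delta$ for all $y\in V$. Then $Q_\cR$ is $\delta\kappa$-strongly convex on $V$.
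\end{lemma}

\begin{proof}
Being continuous and convex, $\cR$ is locally Lipschitz. The set $\{Z_y\mid y\in\operatorname{cl}U\}$ is compact in $L^p$, so the subgradients of $\cR$ at its points have $L^{p'}$-norm at most some $M$. Pick $\zeta\in\partial\cR(Z_y)$. Monotonicity gives $\zeta\ge0$, and translation equivariance gives $\E\zeta=1$. Put $\sigma_y(\tau)=\VaR_\tau[\zeta]$. Then \eqref{holder} is H\"older's inequality.

Write $\zeta=\sigma_y(Y)$ with $Y$ uniform. The random variable $Z'=\VaR_Y[Z_x]$ has the law of $Z_x$, so
\[
Q_\cR(x)-Q_\cR(y)=\cR[Z']-\cR[Z_y]\ \ge\ \E[\zeta Z']-\E[\zeta Z_y].
\]
The first expectation equals $\int_0^1\sigma_y(\tau)\VaR_\tau[Z_x]\dd\tau$. Applying the Hardy--Littlewood inequality to the second gives \eqref{minorant}.

For the last assertion, define a measure $\nu$ on $(0,1]$ by $\sigma_y(\tau)=\int_{(\tau,1]}\alpha^{-1}\nu(\mathrm d\alpha)$. By Fubini's theorem, $\nu$ is a probability measure, the right-hand side of \eqref{minorant} equals $\int(Q_\alpha(x)-Q_\alpha(y))\,\nu(\mathrm d\alpha)$, and
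\[
\int_a^1\sigma_y=\int(1-a/\alpha)_+\,\nu(\mathrm d\alpha)\le\nu([a,1]).
\]
Let $y=\lambda x_1+(1-\lambda)x_2$ with $x_1,x_2\in V$ and $0<\lambda<1$. Using \eqref{minorant} at $x_1$ and $x_2$, and the convexity of $Q_\alpha$ for $\alpha<a$, we obtain
\begin{align*}
\lambda Q_\cR(x_1)+(1-\lambda)Q_\cR(x_2)-Q_\cR(y)
&\ge\int\big(\lambda Q_\alpha(x_1)+(1-\lambda)Q_\alpha(x_2)-Q_\alpha(y)\big)\,\nu(\mathrm d\alpha)\\
&\ge\frac{\delta\kappa}2\lambda(1-\lambda)\|x_1-x_2\|^2 .\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Classification]\label{thm:all}
Assume A1, A2, A4$\,'$ and $\E\|z\|^p<\infty$. Let $\cR$ be a risk measure on $L^p$.
\begin{itemize}
\item[(a)] If A6$\,'$ holds, then $Q_\cR$ is strongly convex on every bounded convex set.
\item[(b)] If A6$\,'$ fails, let $q_1$ be the only positive cost and put $e=w_1/q_1$. Then for each $x\in\R^s$, either $Q_\cR$ is strongly convex on a ball around $x$, or
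\begin{equation}\label{ray}
Q_\cR(x-\lambda e)=Q_\cR(x)+\lambda\qquad\text{for all }\lambda\ge0 .
\end{equation}
\item[(c)] In the situation of (b), put $\pi(x)=\PP(Z_x>0)$. If $\cR=\int\CVaR_\alpha\,\nu(\mathrm d\alpha)$ for a probability measure $\nu$ on $(0,1]$, then \eqref{ray} holds if and only if $\nu((\pi(x),1])=0$. In particular, for $\cR=\CVaR_\alpha$ with $\alpha<1$ it holds exactly on the nonempty set $\{x\mid\pi(x)\ge\alpha\}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $V$ be an open ball and apply Lemma \ref{lem:minorant} with $U=V$. Choose $a\in(0,1)$ with $Ma^{1/p}\le\frac12$, so that $\int_a^1\sigma_y\ge\frac12$ for all $y\in V$. The number $\eta_0=\sup_{x\in V}\VaR_a[Z_x]$ is finite. Since $\ell^*>0$, there is $\rho>0$ with $\eta_0<\rho\ell^*$, and A4$'$ yields A4 for this $\rho$ and some $r>0$. By Theorem \ref{thm:main}(a) and Lemma \ref{lem:transfer}, all $Q_\alpha$ with $\alpha\in[a,1]$ are $\kappa$-strongly convex on $V$, with $\kappa$ from \eqref{kappa}. Hence $Q_\cR$ is $\frac\kappa2$-strongly convex on $V$.

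\medskip
(b) The two alternatives clearly exclude each other. We show in three steps that one of them holds.

\emph{Step 1: quantiles along $e$.} Let $J=\{i\mid\ell_i>0\}$ and $\psi(t)=\max_{i\in J}d_i\T t$. By Lemma \ref{lem:geometry}(i), $J$ indexes the vertices of the facet $\{v\in D\mid v\T e=1\}$. Thus $\varphi(e)=1$ and $\psi(t+\lambda e)=\psi(t)+\lambda$. If $\varphi(t)>0$ and $t\in K_i$, then $i\in J$. Together with $\psi\le\varphi$, this shows $\varphi_+=\psi_+$.

In particular $\pi(y)=\PP(\psi(z-y)>0)$. This function is continuous, because $d_i\neq0$ for $i\in J$ and so $\{\psi=0\}$ is a Lebesgue null set. For $\tau<\pi(y)$ the number $\VaR_\tau[\psi(z-y)]$ is positive. Since $\varphi_+=\psi_+$, we get
\begin{equation}\label{increment}
\VaR_\tau[Z_{y-\lambda e}]-\VaR_\tau[Z_y]=\lambda\qquad(\tau<\pi(y),\ \lambda\ge0).
\end{equation}
For the remaining $\tau$ the left-hand side is at least $-\lambda L\|e\|$.

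\emph{Step 2: if $\pi(x)<a<1$, the functions $Q_\alpha$, $\alpha\in[a,1]$, have a common modulus of strong convexity on a ball $V$ around $x$.}

Suppose first that $0\notin D$. Then $\{\varphi=0\}$ is a null set, so $\PP(Z_x\ge0)=\pi(x)<a$ and $\VaR_a[Z_x]<0$. For a small ball $V$ we thus have $\eta_0:=\sup_{y\in V}\VaR_a[Z_y]<0=\rho\ell^*$. Theorem \ref{thm:main}(a) and Lemma \ref{lem:transfer} give the claim.

Suppose now that $0\in D$, so that $\varphi\ge0$. Choose $V$ such that $\pi<a$ on $V$. Then $\VaR_\tau[Z_y]=0$ for $y\in V$ and $\tau\ge a$. Hence $Q_\alpha=Q_\E/\alpha$ on $V$ for $\alpha\in[a,1]$. The function $Q_\E=Q_{EE}(\cdot,-1)-1$ is strongly convex on $V$ by Theorem \ref{thm:main}(a).

\emph{Step 3: conclusion.} Sublinearity of $\varphi$ gives $Z_{x-\lambda e}\le Z_x+\lambda$, so ``$\le$'' always holds in \eqref{ray}. Suppose that \eqref{ray} fails. By continuity there are $\lambda,\varepsilon>0$ and a ball $U$ around $x$ with
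\[
Q_\cR(y-\lambda e)-Q_\cR(y)\le\lambda(1-\varepsilon)\qquad(y\in U).
\]
By \eqref{minorant} and Step 1, the left-hand side is at least $\lambda-\lambda(1+L\|e\|)\int_{\pi(y)}^1\sigma_y$. Therefore
\[
\int_{\pi(y)}^1\sigma_y\ \ge\ \frac{\varepsilon}{1+L\|e\|}=:2\delta\qquad(y\in U).
\]
In particular $\pi(x)<1$. Choose $a\in(\pi(x),1)$ and a ball $V\subset U$ around $x$ such that $0\le a-\pi(y)\le(\delta/M)^p$ on $V$. By \eqref{holder}, $\int_a^1\sigma_y\ge\delta$ for $y\in V$. After shrinking $V$, Step 2 and Lemma \ref{lem:minorant} show that $Q_\cR$ is strongly convex on $V$.

\medskip
(c) If $\nu((\pi(x),1])=0$, then \eqref{ray} follows from \eqref{cvar} and \eqref{increment}. Otherwise $\nu([a,1])>0$ for some $a\in(\pi(x),1)$, and Step 2 makes $Q_\cR=\int Q_\alpha\,\nu(\mathrm d\alpha)$ strongly convex near $x$. Finally, $\pi(-\lambda e)=\PP(\psi(z)>-\lambda)\to1$ as $\lambda\to\infty$, so $\{\pi\ge\alpha\}$ is nonempty for $\alpha<1$.
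\end{proof}

\begin{corollary}\label{cor:equiv}
Assume A1, A2, A4$\,'$ and $\E\|z\|^p<\infty$. The following are equivalent.
\begin{itemize}
\item[(i)] At least two recourse costs are positive.
\item[(ii)] $Q_\alpha$ is strictly convex on $\R^s$ for some $\alpha\in(0,1)$.
\item[(iii)] $Q_\cR$ is strongly convex on every bounded convex set, for every risk measure $\cR$ on $L^p$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{thm:all}(a) gives (i)$\Rightarrow$(iii), the implication (iii)$\Rightarrow$(ii) is clear, and Theorem \ref{thm:all}(c) gives (ii)$\Rightarrow$(i).
\end{proof}

For instance, let $z$ be a nondegenerate normal vector and $s\ge2$. Penalising the total shortage, $\varphi(t)=\sum_k(t_k)_+$, gives strong convexity on bounded convex sets for every risk measure. Penalising the largest shortage, $\varphi(t)=\max_k(t_k)_+$, involves only one positive cost. In that model $Q_\alpha$ is strongly convex near $x$ exactly when the probability of a shortage is less than $\alpha$. Neither model satisfies A6.

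\section{Stability}

We close by recording what Theorem \ref{thm:all} gives for perturbations of $\mu$. The argument is the standard one of \cite{RS93} and \cite[Section 4]{CS18}; see also \cite{Pi13} for the continuity of risk measures in the Wasserstein distance. The gain is that its strong convexity hypothesis can now be read off from $q$.

Let $\cR$ be a positively homogeneous risk measure on $L^p$. Being continuous and sublinear, it has a global Lipschitz constant $M$. Let $\hat h:\R^s\to\R\cup\{\infty\}$ be proper, convex and lower semicontinuous. For a law $\mu$ with finite $p$-th moment, denote the objective of \eqref{problem} by $F_\mu$ and its set of minimisers by $\Psi(\mu)$. We write $\mathcal W_p$ for the Wasserstein distance of order $p$.

\begin{theorem}[Quantitative stability]
Assume A1, A2 and A6$\,'$. Let $\mu_0$ have a finite $p$-th moment and satisfy A4$\,'$, and let $x_0\in\Psi(\mu_0)$. Let $\kappa>0$ be a modulus of $Q_\cR$ on $B_2(x_0)$ under $\mu_0$, as provided by Theorem \ref{thm:all}(a). Then $\Psi(\mu_0)=\{x_0\}$. Whenever $\mathcal W_p(\mu,\mu_0)<\kappa/(4ML)$, the set $\Psi(\mu)$ is nonempty and
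\[
\sup_{x\in\Psi(\mu)}\|x-x_0\|\ \le\ 2\sqrt{\frac{ML}{\kappa}\,\mathcal W_p(\mu,\mu_0)} .
\]
\end{theorem}

\begin{proof}
Put $\Delta=ML\,\mathcal W_p(\mu,\mu_0)$. An optimal coupling of $\mu$ and $\mu_0$ can be realised on the nonatomic probability space. Hence the risk terms of $F_\mu$ and $F_{\mu_0}$ differ by at most $\Delta$ at every point. Strong convexity and optimality of $x_0$ give
\[
F_{\mu_0}(x)\ge F_{\mu_0}(x_0)+\frac\kappa2\|x-x_0\|^2\qquad(\|x-x_0\|\le1).
\]
The set $N=\{x\mid F_\mu(x)\le F_\mu(x_0)\}$ is closed and convex and contains $x_0$. Any $x\in N$ with $\|x-x_0\|\le1$ satisfies $\frac\kappa2\|x-x_0\|^2\le2\Delta$, that is, $\|x-x_0\|\le2\sqrt{\Delta/\kappa}<1$. By convexity this bound holds on all of $N$. So $N$ is compact and $\emptyset\ne\Psi(\mu)\subset N$. Taking $\mu=\mu_0$ gives uniqueness.
\end{proof}

\section{Appendix}

\subsection*{Calculation for Example \ref{ex:sharp}}

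Let $r$ be the constant density of $\mu$ on $V+C$. The gradient of $\varphi$ is the sign vector, and $C\cap\{\varphi>\eta\}$ is invariant under sign changes of the coordinates. For $\eta\le\eta_0$ this gives
\[
S_C(\eta)=\vol(C\cap\{\varphi>\eta\})\ge2(1-\eta_+)(2\delta)^{s-1},\qquad
\omega_C(\eta)=1-\eta_++(s-1)\delta .
\]
Thus the modulus $\kappa$ in \eqref{kappaC} and the best modulus $\kappa^*$ satisfy
\[
2r(2\delta)^{s-1}\frac{1-\eta_0}{1-\eta_0+(s-1)\delta}\ \le\ \kappa\ \le\ \kappa^*\ \le\
\frac{\partial^2Q_{EE}}{\partial x_1^2}(0,0)=2r(2\delta+2\varepsilon)^{s-1}.
\]
The last equality holds because the second derivative of $\E|z_1-x_1|$ is twice the density of $z_1$. The outer terms coincide for $s=1$. For $s\ge2$ their ratio tends to $1$ as $\delta\to0$ and $\varepsilon/\delta\to0$.

\subsection*{Proof of Proposition \ref{prop:exact}}

The function $f(t,\eta)=(\varphi(t)-\eta)_+$ is convex and piecewise linear on $\R^{s+1}$. Its gradient is $(d_i,-1)$ on $\{t\in\inter K_i,\ \varphi(t)>\eta\}$ and $0$ on $\{\varphi(t)<\eta\}$. By the divergence theorem, its distributional Hessian is
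\[
\sum_\Gamma\frac{gg\T}{\|g\|}\,\cH^s|_\Gamma ,
\]
where $\Gamma$ runs through the $s$-dimensional walls between two pieces and $g$ is the jump of the gradient across $\Gamma$, which is normal to $\Gamma$. The walls are of two kinds:
\[
\{t\in K_i\cap K_j,\ \varphi(t)>\eta\}\ \text{ with }g=(d_i-d_j,0),\qquad
\{t\in K_i,\ \varphi(t)=\eta\}\ \text{ with }g=(d_i,-1).
\]
If the $t$-component $g'$ of $g$ is nonzero, slicing the wall by $\eta$ gives
\[
\|g\|^{-1}\dd\cH^s=\|g'\|^{-1}\dd\cH^{s-1}\dd\eta .
\]
The case $g'=0$ occurs only for $d_i=0$, and that wall lies in $\{\eta=0\}$.

Now $Q_{EE}(x,\eta)=\int f(z-x,\eta)\,\theta(z)\dd z$. Testing against compactly supported smooth functions and applying Fubini's theorem, we find that the second distributional derivative of $Q_{EE}$ in direction $(u,b)$ is
\[
H(x,\eta;u,b)\dd x\dd\eta\ +\ \text{a nonnegative measure carried by }\{\eta=0\}.
\]
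A continuous function on an open convex set is convex if and only if all its second directional derivatives are nonnegative distributions. Hence $Q_{EE}-\frac\kappa2\|x\|^2$ is convex on $V\times(-\infty,\eta_0)$ if and only if, for every $(u,b)$, we have $H(x,\eta;u,b)\ge\kappa\|u\|^2$ almost everywhere on this set. It suffices to test a countable dense set of directions, so this is equivalent to \eqref{best}. Convexity extends to $\eta=\eta_0$ by continuity.

For the second statement, $H$ is nondecreasing in $\theta$, so the stated number is a modulus for every admissible $\mu$. The open convex set $V$ has finite volume and is therefore bounded. Choose $i$ with $\ell_i>0$ and a ball $B$ with $B-V\subset\inter K_i\cap\{\varphi>\eta_0\}$. Complete $r\mathbf 1_{V+B_\rho}$ to a probability density by spreading the missing mass uniformly over $B$. This mass does not contribute to $H$ for $x\in V$ and $\eta<\eta_0$, so the resulting measure admits no larger modulus. \qed

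\end{document}
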